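# Why Soft Structural Entropy Collapses to at Most Four Modules, When It Does, and What the Collapse Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft structural entropy (SE) and the soft map equation are trained with $K$ available modules and are expected to decide from the graph how many to use. In a recent study of these relaxations, every graph-convolutional SE run used two to four modules and every such map-equation run used one. We ask where these numbers come from, and show that the losses produce them before training has seen the graph. For linear encoders trained by gradient flow from small random weights there is a sharp threshold, $\lambda_c(K)=1-3/(2\ln K)$, on one eigenvalue of the encoder and the graph. Above it, the nodes separate while all $K$ modules are alive. Below it, SE first collapses to two, three or four modules chosen by the random seed, where $4=\lfloor e^{3/2}\rfloor$. Free logits with a shared bias are below the threshold on every regular graph with at least 14 nodes, for every $K\ge5$. As $K\to\infty$, exactly two modules survive with probability tending to one. On an explicit family of connected graphs the loss then never falls below $\log_2N-1$ bits, although a partition with $O(\log\log N)$ bits is available. Under a weaker spectral condition, the map equation collapses to one module permanently on every graph.

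## 1 Introduction

Differentiable clustering methods insert a soft assignment into a discrete code length and descend the result. LSEnet (Sun et al., 2024) does this for structural entropy (Li and Pan, 2016), and Neuromap (Blöcker et al., 2024) does it for the map equation (Rosvall and Bergstrom, 2008). Part of the appeal is model selection: one offers many modules and reads the number still occupied after training as a property of the data.

Anonymous (2027) analysed the values of these *plug-in* losses and showed that soft SE has a graph-independent value, the *floor*, at the uniform assignment. That paper also records an unexplained regularity among its limitations. With six or seven modules available, its graph-convolutional (GCN) runs used two to four under SE and one under the map equation, whereas free logits used them all. It attributes this to weak optimization.

We ask whether the losses themselves single out these numbers. The floor is one point in a simplex of assignments that give every node the same row. The loss on this simplex is independent of the graph but is not constant, so training can make progress there without learning anything. Our contributions:

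1. **The number four** (§3). On this simplex, gradient flow converges to two, three or four modules from every start without ties (Theorem 1). The bound of four also holds at every nearly graph-independent local minimum over an output bias, whatever the encoder and optimizer (Theorem 2).
2. **A sharp threshold** (§4.1). Training from small weights follows this simplex when $\lambda<\lambda_c(K)$ and leaves it at once when $\lambda>\lambda_c(K)$ (Theorem 3).
3. **The cost** (§4.2). For large $K$, two modules survive with high probability. Under a nondegeneracy condition the run then becomes a two-module run started along a leading eigenvector (Theorem 4). This can forfeit $(1-o(1))\log_2N$ bits forever (Corollary 2).
4. **The map equation** (§4.3). One module survives, and the collapse is permanent (Theorem 5).

**The answer in brief.** Below the threshold, the first decision made by training is how many modules to keep, and the graph has no influence on it.

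## 2 Preliminaries

Let $A$ be a symmetric nonnegative adjacency matrix on $N$ nodes, with positive degrees $d_i$ summing to $2m$. Put $\pi=d/2m$, $\Pi=\operatorname{diag}\pi$, $M=A/2m$ and $P=\Pi^{-1}M$. Let $\lambda_2$ be the second largest eigenvalue of $P$. Logarithms are natural unless marked.

For a row-stochastic $S\in\mathbb R^{N\times K}$, set $v_k=\pi^\top S_{\cdot k}$, $w_k=S_{\cdot k}^\top MS_{\cdot k}$ and $\ell_k=-\ln v_k$. With $H_1$ the entropy of $\pi$, the SE plug-in is
$$H_{\rm bil}(S)=H_1-E(S),\qquad E(S)=\sum_kw_k\ell_k .$$
Its gradient is given by $\partial E/\partial S_{ik}=\pi_ir_{ik}$, where
$$r_{ik}=2(PS)_{ik}\,\ell_k-w_k/v_k$$
is the *reward* of module $k$ at node $i$. Entries of column $k$ are at most $v_k/\min_i\pi_i$. Hence $r$ is continuous on the closed assignment polytope, with $r_{ik}=0$ for an empty module.

**Training.** The logits are $\theta=XW$ for fixed features $X$, and $S$ is their row-wise softmax. The weights follow gradient flow from $W(0)=\delta\xi$, where $\xi$ has independent standard Gaussian entries and $\delta\to0$. Thus
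$$\dot W=\nabla_WE=X^\top\Pi R,\qquad \dot\theta=TR,\qquad R_{ik}=S_{ik}\Big(r_{ik}-\sum_lS_{il}r_{il}\Big),\tag{1}$$
with $T=XX^\top\Pi$. **We assume that $T$ is a stochastic matrix.** The row means of $W$ and its component in $\ker X$ neither move nor affect $S$. We discard them, so $X$ is injective and $W\mathbf 1=0$.

The vector $u=X^\top\pi$ satisfies $Xu=\mathbf 1$ and $|u|=1$, and the symmetric matrix $B=X^\top MX$ fixes it. Let $\lambda$ be the largest eigenvalue of $B$ on $u^\perp$, or $0$ if none is positive. Since $XB=TPX$, one can read $\lambda$ from $TP$:

| encoder | $X$ | $T$ | $\lambda$ |
|---|---|---|---|
| free logits, scaled by degree | $\Pi^{-1/2}$ | $I$ | $\lambda_2^+$ |
| the same, after $n$ propagation steps | $P^n\Pi^{-1/2}$ | $P^{2n}$ | $(\lambda_2^+)^{2n+1}$ |
| free logits plus shared bias, regular graph | $\sqrt{\tfrac N{N+1}}\,[I,\mathbf 1]$ | $\frac{I+\mathbf 1\mathbf 1^\top}{N+1}$ | $\frac{\lambda_2^+}{N+1}$ |

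A scalar factor in $X$ only rescales time and $\delta$. The last row is therefore the ordinary parametrization $\theta_{ik}=W_{ik}+b_k$.

Write $W=ub^\top+\eta$ with $u^\top\eta=0$, and let $p=\operatorname{softmax}(b)$. If $\eta=0$, every row of $S$ equals $p$ and we call the assignment *blind*. We call $\eta$ the *transverse* part. Define
$$\varphi(x)=-x^2\ln x,\qquad \Phi(p)=\sum_k\varphi(p_k).$$
Implicit constants may depend on the graph, $X$, $K$ and $\xi$ unless called absolute.

**Lemma 1 (blind and transverse motion).** *The subspace $\eta=0$ is invariant. On it, $E=\Phi(p)$ and*
$$\dot b_k=f_k:=p_k\Big(\varphi'(p_k)-\sum_lp_l\varphi'(p_l)\Big).\tag{2}$$
*In general, uniformly in $b$,*
$$E=\Phi(p)+O(|\eta|^2),\qquad \dot\eta=\Lambda(p)\eta+O(|\eta|^2),\tag{3}$$
*where the symmetric operator $\Lambda(p)$ is continuous on the closed simplex and satisfies*
$$\langle\eta,\Lambda(p)\eta\rangle=\sum_k\big(2\varphi(p_k)\,z_k^\top Mz_k+f_k\,z_k^\top\Pi z_k\big),\qquad z_k=X(\eta_{\cdot k}-\eta p).\tag{4}$$

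*Proof.* At a blind point $v_k=p_k$, $w_k=p_k^2$ and $r_{ik}=\varphi'(p_k)$, so $\dot W=uf^\top$. The Hessian there preserves the blind subspace. Being symmetric, it also preserves the complement, and $\Lambda$ is its restriction to that complement.

In direction $\eta$, column $k$ has first variation $p_kz_k$, and $\pi^\top z_k=0$. The volumes are thus fixed to first order, and the Hessian of $E$ in $S$ gives the first term of (4). The second derivative of the softmax gives the second term.

Every derivative of $S_{ik}$ in $W$ is $O(S_{ik})$. Hence derivatives of $w_k$ are $O(w_k)$, and those of $\ell_k$ are $O(1)$. As $w_k\ell_k\le1$, the second and third derivatives of $E$ in $W$ are bounded. Taylor's theorem gives (3). □

## 3 Blind assignments, and where the number four comes from

The function $\varphi'(x)=-x(2\ln x+1)$ is strictly concave and is positive on $(0,e^{-1/2})$. It peaks at
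$$x_*=e^{-3/2}\approx0.223,\qquad\text{since}\quad\varphi''(x)=-2\ln(x/x_*).$$
Call a probability vector *stationary* if $\varphi'$ is constant on its positive entries.

**Lemma 2 (counting).** *A stationary vector with at most one positive entry below $x_*$ has at most $\lfloor e^{3/2}\rfloor=4$ positive entries.*

*Proof.* It suffices to show that the positive entries average at least $x_*$. This is clear if none is below $x_*$. Otherwise one equals $x<x_*$ and the rest equal some $x'>x_*$ with $\varphi'(x')=\varphi'(x)$. Then $\int_x^{x'}\ln(t/x_*)\,dt=0$, and Jensen's inequality gives $x+x'>2x_*$. □

**Theorem 1 (two, three or four).** *Let $K\ge2$ and let $b(0)$ have distinct entries. Under (2), $p(t)$ converges to a stationary vector $p^*$ with two, three or four positive entries, on which $\varphi'>0$. If there are two, both equal $\frac12$. For $K\ge4$, each of the three sizes occurs on a nonempty open set of starts.*

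*Proof.* We have $\dot\Phi=|f|^2$, which is integrable and uniformly continuous in time. So $f\to0$ and every limit point is stationary.

A stationary vector takes at most two positive values. If it takes two, with multiplicities $n$ and $n'$, the smaller is a zero of $x\mapsto\varphi'(x)-\varphi'((1-nx)/n')$. This function is analytic on $(0,1/n)$, and it is nonconstant because its derivative diverges at $0$. There are thus countably many stationary vectors. The limit set is connected, so it is a single point $p^*$.

By symmetry and uniqueness of solutions, the entries of $b$ keep their strict order. Normalize $\sum_kb_k=0$, which (2) preserves. Put $y_k=e^{-b_k}$ and $Z=\sum_ke^{b_k}\ge K$. For $b_k>b_l$, the mean reward cancels and we obtain
$$\frac{d}{dt}(y_l-y_k)=\frac{\varphi'(p_k)-\varphi'(p_l)}{Z},\qquad \frac1{p_l}-\frac1{p_k}=Z(y_l-y_k)\ge K(y_l-y_k).\tag{5}$$
Suppose that $p_k^*$ and $p_l^*$ both lie in $(0,x_*)$. They are equal, since $\varphi'$ is strictly increasing there. For the same reason, the positive quantity $y_l-y_k$ is eventually increasing. By (5), $1/p_l-1/p_k$ stays bounded away from zero, a contradiction. Lemma 2 now gives at most four positive entries.

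There are at least two because $\Phi(p^*)\ge\Phi(p(0))>0$. The smallest is at most $\frac12$, so the common value of $\varphi'$ is positive. If there were exactly two and they were unequal, one would exceed $1-x_*>e^{-1/2}$, which is impossible.

Finally, let $p^*$ be uniform on $j\in\{2,3,4\}$ modules. Since $\varphi''(1/j)<0$ and $\varphi'(1/j)>\varphi'(0)=0$, there is $c>0$ with
$$\Phi(p)\le\Phi(p^*)-c|p-p^*|^2\qquad\text{for $p$ near $p^*$.}\tag{6}$$
Nearby trajectories therefore stay nearby. Their limits have no additional small positive entry, since $\varphi'$ would be too small there. □

The bound of four does not depend on gradient flow. Any encoder with an output bias can replace $S_{ik}$ by $S_{ik}e^{b_k}/\sum_lS_{il}e^{b_l}$. Call $S$ *bias-stable* if $b=0$ is a local minimizer of the resulting value of $H_{\rm bil}$.

**Theorem 2 (any encoder, any optimizer).** *There is an absolute constant $\gamma>0$ such that, on every graph and for every $K$, a bias-stable $S$ with $\max_iS_{ik}\le(1+\gamma)\min_iS_{ik}$ for all $k$ has at most four nonzero columns.* (Proof: Appendix A.)

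## 4 Collapse

### 4.1 The threshold is spectral

By (2) and (4), the Hessian of $E$ at $W=0$ is $\alpha_0I$ on blind directions and $(2\ln K/K^2)B$ on transverse ones. The competing growth rates are
$$\alpha_0=\frac{2\ln K-3}{K^2},\qquad\alpha_1=\frac{2\lambda\ln K}{K^2}.$$
We have $\alpha_0>0$ exactly when $K\ge5$, and $\alpha_0>\alpha_1$ exactly when
$$\lambda<\lambda_c(K):=1-\frac3{2\ln K}.$$

The next lemma is a standard tool; compare Li et al. (2021). We prove the form we need in Appendix A.

**Lemma 3 (escape from a critical point).** *Let $U$ be smooth and bounded with $\nabla U(0)=0$. Let its Hessian at $0$ have top eigenvalue $\alpha>0$ with eigenprojection $Q$. For every $\zeta$ in the range of $Q$ there is a solution $z_\zeta$ of $\dot z=\nabla U(z)$ with*
$$z_\zeta(s)=e^{\alpha s}\zeta+O(e^{2\alpha s})\qquad(s\to-\infty)$$
*and the following property. Suppose $z^\delta(0)=\delta\xi_\delta$, where $\delta\to0$, $\xi_\delta$ is bounded and $Q\xi_\delta\to\zeta$. Put $t_\delta=\alpha^{-1}\ln(1/\delta)$. Then $z^\delta(t_\delta+s)\to z_\zeta(s)$ locally uniformly. Moreover, $|z^\delta(t)|\le C\delta e^{\alpha t}$ for $0\le t\le t_\delta+s_0$, with $C$ and $s_0$ independent of $\delta$.*

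**Lemma 4 (discarded modules stay small).** *For $p^*$ as in Theorem 1 there are $\rho_0,C>0$ with the following property. If every row of a solution of (1) is within $\rho_0$ of $p^*$ during $[t_1,t]$, then $S_{ik}(t)\le CS_{ik}(t_1)$ whenever $p_k^*=0$.*

*Proof.* At $\mathbf 1p^{*\top}$, such a module has reward zero and the mean reward is positive. So $R_{ik}\le0$ nearby, for every $i$. Since $T\ge0$, the logit $\theta_{ik}$ is nonincreasing. Rows of $\theta$ sum to zero, so the mean of the surviving logits is nondecreasing. The ratio of $S_{ik}$ to the geometric mean of the surviving entries of its row is therefore nonincreasing. That geometric mean is at most one, and it is bounded below near $p^*$. □

Let $\beta=\xi^\top u$. It is a centred standard Gaussian vector, so its law depends only on $K$.

**Theorem 3 (collapse threshold).** *Let $K\ge5$. The following hold for almost every $\xi$.*

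*(a) Suppose $\lambda<\lambda_c(K)$. There is a vector $p^*$ with two, three or four positive entries, determined by $\beta$ alone, such that for every $\varepsilon\in(0,\rho_0)$, every $\tau>0$ and all small $\delta$:*

- *There is a time $t_1$ at which every row of $S$ is within $\varepsilon$ of $p^*$. Until then, all rows are within $\varepsilon$ of one another.*
- *Let $t_2\le\infty$ be the first later time at which some row is at distance $\rho_0$ from $p^*$. All entries outside the support of $p^*$ are at most $\varepsilon$ from $t_1$ to $t_2+\tau$.*

*(b) Suppose $\lambda>\lambda_c(K)$. For every small $\rho>0$ and all small $\delta$, the norm $|\eta|$ reaches $\rho$ at a time when all $K$ volumes are $1/K+O(\rho^2)$.*

*Proof.* (a) Lemma 3 applies with $\alpha=\alpha_0$ and $\zeta=u\beta^\top$. The blind start $\delta u\beta^\top$ has the same limiting trajectory. That trajectory is therefore $u\,b^\circ(s)^\top$, where $b^\circ$ solves (2) and $e^{-\alpha_0s}b^\circ(s)\to\beta$ as $s\to-\infty$. The entries of $\beta$ are almost surely distinct, so Theorem 1 supplies $p^*$.

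Take $t_1=t_\delta+s_1$ for a large fixed $s_1$. The convergence and the norm bound in Lemma 3 give the first claim with any prescribed tolerance $\varepsilon'$. By Lemma 4, the discarded entries are at most $C\varepsilon'$ until $t_2$. Logits move at bounded speed, so these entries grow by a factor of at most $e^{C\tau}$ during a further time $\tau$. Choose $\varepsilon'$ accordingly.

(b) Now $\alpha=\alpha_1$, and $\zeta$ is transverse and almost surely nonzero. Near its start, the limiting trajectory has $|b|=O(|\eta|^2)$. Transverse motion does not change the volumes to first order. □

**Corollary 1.** *The collapse in Theorem 3(a) occurs in each of the following settings:*

1. *free logits with a shared bias, on every regular graph with $N\ge14$, for every $K\ge5$;*
2. *degree-scaled free logits, on every connected graph, for $K>\exp\big(3/(2(1-\lambda_2^+))\big)$;*
3. *sufficiently many propagation steps, on every connected graph, for every $K\ge5$.*

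*Proof.* Use the table in §2, together with $1/15<\lambda_c(5)\approx0.068$. □

### 4.2 Many modules compute a bisection

A natural response to losing modules is to offer more of them. This lowers the number of survivors to two.

**Theorem 4 (two survivors).** *Let $K\ge5$ and $\lambda<\lambda_c(K)$.*

*(a) The probability that $p^*$ has exactly two positive entries depends only on $K$ and tends to $1$ as $K\to\infty$.*

*(b) Suppose also that $TP=PT$ and that $\lambda>0$ is a simple eigenvalue of $B$ on $u^\perp$, with unit eigenvector $\psi$. Let $S^\pm(s)$ be the two trajectories of the $K=2$ flow that leave the uniform assignment along $\pm\psi$, as given by Lemma 3. Almost surely on the event in (a), there are a sign and times $t'_\delta$ such that*
$$S(t'_\delta+s)\to\big(S^\pm(s),0,\dots,0\big)$$
*locally uniformly in $s$, after relabelling the modules.*

All three encoders in §2 satisfy $TP=PT$. For each of them, $X\psi$ is an eigenvector of $P$ for $\lambda_2$.

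*Proof of (a).* Order the modules so that $\beta_1>\dots>\beta_K$, and follow the blind trajectory $b^\circ$.

We first show that two modules survive if $K(y_3-y_2)\ge34$ at some time. While this inequality holds, (5) gives $p_3\le1/34$. Hence
$$\varphi'(p_3)\le\varphi'(1/34)<0.18<\varphi'(1/2).$$
Since $p_3<p_2\le\frac12$, concavity gives $\varphi'(p_2)>\varphi'(p_3)$. By (5), the inequality persists. If $p_3^*$ were positive, then $1/p_3^*-1/p_2^*\ge34$, and the same argument would contradict stationarity. So $p_3^*=0$.

Now let $\Delta=y_K-y_1$. While $\Delta$ is below a small absolute constant $c_0$, every $p_k$ equals $(1+O(\Delta))/K$. For $k<l$, (5) and the mean value theorem give
$$\frac d{ds}\ln(y_l-y_k)=p_kp_l\,\frac{\varphi'(p_k)-\varphi'(p_l)}{p_k-p_l}=\alpha_0\big(1+O(\Delta)\big).$$
The constants are absolute because $2\ln K-3>\frac15$. Thus $\dot\Delta\ge\alpha_0\Delta/2$, and the logarithmic derivative of $(y_3-y_2)/\Delta$ is $O(\dot\Delta)$. Integrate from $s=-\infty$ until $\Delta=c_0$. At that time
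$$y_3-y_2\ge c\,\frac{\beta_2-\beta_3}{\beta_1-\beta_K}$$
for an absolute $c>0$.

For ordered standard Gaussians, $(\beta_1-\beta_K)/\sqrt{2\ln K}\to2$ in probability, and $\sqrt{2\ln K}\,(\beta_2-\beta_3)$ converges in law to an exponential variable (Leadbetter et al., 1983). Centring changes neither difference. Hence $K(y_3-y_2)\ge34$ with probability tending to one. □

Part (b) is proved in Appendix B. It lets us follow some runs for all time.

**Corollary 2 (a permanent loss of almost $\log_2N$ bits).** *Take a regular graph with $N\ge14$ on which $\lambda_2>0$ is simple on $\mathbf 1^\perp$, with an eigenvector $\sigma\in\{\pm1\}^N\cap\mathbf 1^\perp$. Train free logits with a shared bias. With the probability in Theorem 4(a), for all small $\delta$, the argmax partition is eventually the sign partition of $\sigma$ and*
$$H_{\rm bil}(S(t))\ge\log_2N-1\ \text{ bits}\qquad\text{for all }t\ge0.$$
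*There are connected simple graphs of this kind, with $N\to\infty$, that have a partition into at most $N$ modules with SE $2\log_2\log_2N+O(1)$ bits.*

*Proof.* In the two-module flow, give the two sides the rows $(x,1-x)$ and $(1-x,x)$. Then $v_1=v_2$, $w_1=w_2$ and
$$r_{i1}-r_{i2}=2\lambda_2(\ln2)(2x-1)\sigma_i.$$
Since $\sigma$ is an eigenvector of $T$ with positive eigenvalue, this family is invariant, and $x$ moves away from $\frac12$ to $0$ or $1$. By Lemma 3, the trajectories $S^\pm$ lie in this family. By Theorem 4(b), the $K$-module run comes arbitrarily close to the sign partition as $\delta\to0$.

At that partition, each node has a fraction $\kappa=(1+\lambda_2)/2>\frac12$ of its degree on its own side. Its own module has reward $\kappa(2\ln2-1)>0$. The other occupied module has the smaller reward $2(1-\kappa)\ln2-\kappa$, and empty modules have reward zero. By continuity of $r$, the partition is a strict local maximum of $E$ on the whole polytope.

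Because $E$ is nondecreasing, a run that comes close enough never leaves a prescribed neighbourhood of this partition. It follows that $E\le\kappa\ln2$ at all times. Also $H_1=\ln N$, which gives the bound.

For the example, take the Cartesian product of complete graphs $K_2\,\square\,K_{n^2}\,\square\,K_3^{\square n}$ with $n\ge2$. Its degree is $n^2+2n$ and $N=2n^23^n$. Laplacian eigenvalues add under Cartesian products. The smallest positive one is therefore $2$; it is simple and has a $\pm1$ eigenvector. The partition into copies of $K_{n^2}$ has SE
$$\log_2n^2+\frac{2n+1}{n^2+2n}\log_2(2\cdot3^n)=2\log_2n+O(1).\qquad\square$$

**What the example shows.** With $K=N$, the model can approximate every partition, and the cliques have conductance tending to zero. Training still saves at most one bit. Every partition has SE between $0$ and $\log_2N$, so the shortfall is asymptotically the largest possible.

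### 4.3 The map equation collapses to one module

With $q_k=v_k-w_k$ and $q=\sum_kq_k$, the map-equation plug-in for undirected flow is
$$L_{\rm bil}=H_1+q\ln q-2\sum_kq_k\ln q_k+\sum_k(q_k+v_k)\ln(q_k+v_k).$$

**Theorem 5 (one survivor, permanently).** *Train $L_{\rm bil}$ as in §2, with $K\ge2$ and $\lambda<\lambda_c(2K+1)$. For almost every $\xi$, every $\varepsilon>0$ and all small $\delta$, there is a module $k$ with $S_{ik}(t)\ge1-\varepsilon$ for all nodes $i$ and all large $t$.* (Proof: Appendix C.)

For free logits with a shared bias, this covers every $K\ge2$ and every regular graph with $N\ge14$, including a disjoint union of equal cliques.

**Nonlinear encoders.** Let $\theta=\mathbf 1b^\top+\delta g$, where $g$ is any smooth trainable network, and fix a start at which $b$ has distinct entries. At $\delta=0$ the bias follows the blind flow. By continuous dependence on $\delta$, an SE run comes arbitrarily close to a blind assignment with two to four modules. A map-equation run comes arbitrarily close to one module, and by the last step of Appendix C it stays there.

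## 5 Comparison with the reported experiments

We ran no new experiments. The table sets the module counts reported by Anonymous (2027) beside the corresponding results above.

| arm | modules reported | corresponding result |
|---|---|---|
| SE plug-in, GCN | 3–4 | 2–4 below the threshold (Theorem 3a) |
| map equation, GCN | 1 | 1 (Theorem 5) |
| SE plug-in, free logits, Cora | all 7 | no initial collapse (Theorem 3b) |

For the last row, modularity is at most $\lambda_2^+$, and that paper reaches modularity $0.60$ on Cora. Hence $\lambda_2\ge0.60>\lambda_c(7)\approx0.23$.

Its multilinear and hard GCN arms also used two to four modules. This is consistent with the same mechanism. When $\max_i\pi_i$ is small, independently rounding a blind assignment gives SE close to $H_1-\Phi(p)$ by the law of large numbers.

Those runs used Adam, finite initial weights and, in the GCN arms, a nonlinear encoder. The agreement is evidence for our explanation, but the theorems do not cover those runs.

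## 6 Related work

The plug-in and its floor: Anonymous (2027) is the closest work. It evaluates the uniform assignment and observes the module counts; we determine the flow out of that assignment. Automatic selection of the number of modules is a stated aim of LSEnet (Sun et al., 2024) and Neuromap (Blöcker et al., 2024). The Neuromap experiments use Adam and batch normalization, which are outside our model, and find many modules.

Collapse in graph clustering: MinCutPool (Bianchi et al., 2020) and DMoN (Tsitsulin et al., 2023) add regularizers against degenerate assignments such as a single cluster. We know of no earlier result giving a universal nontrivial number of survivors, or a threshold for reaching it.

Softmax dynamics: Mei et al. (2020) study the slow recovery of small probabilities. Varre et al. (2026) prove order preservation and convergence to a one-hot vector in a value–softmax model, with a potential that involves differences of $e^{-b_k}$. Equation (5) uses the same differences, here with a nonmonotone reward that stops the polarization at two to four entries.

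Small initialization: escape along the top eigendirection and passage between saddles are developed by Li et al. (2021) and Jacot et al. (2021), and Lemma 3 follows that approach. Splitting a symmetric soft clustering along a leading eigenvector goes back to deterministic annealing (Rose et al., 1990).

## 7 Limitations

(1) The training theorems concern gradient flow as $\delta\to0$, with no bound on how small $\delta$ must be. (2) The threshold assumes a linear encoder with stochastic $T$, and the case $\lambda=\lambda_c$ is not treated. (3) For SE on a general graph, we prove that the collapse lasts for any fixed time after the run leaves $p^*$. Permanence is proved only under Corollary 2. Lemma 4 cannot extend to all assignments: a module that is a connected component of volume above $e^{-1/2}$ has negative reward, so its nodes prefer an empty module. (4) The constant $\gamma$ is not explicit, and we do not compute the probabilities of two, three and four survivors at fixed $K$. (5) Only two-level objectives are considered.

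## A Proofs of Theorem 2 and Lemma 3

*Proof of Theorem 2.* All constants in this proof are absolute. Discard the zero columns and assume $\gamma\le1$. Then $S_{ik}\in[v_k/2,2v_k]$ and $w_k\in[v_k^2/2,2v_k^2]$.

We first bound the number of columns. Fix $k$ and vary $t=e^{b_k}$ near $1$. Column $k$ is multiplied by $t$, and row $i$ is then multiplied by $1/(1+(t-1)S_{ik})$. Let $\tilde w_l(t)$ and $\tilde\ell_l(t)$ be computed with only the row factors applied. At $t=1$, for $n=1,2$, their $n$th derivatives are $O(v_k^nw_l)$ and $O(v_k^n)$ respectively. Now
$$E(t)=t^2\tilde w_k(\tilde\ell_k-\ln t)+\sum_{l\ne k}\tilde w_l\tilde\ell_l.$$
Since $v_l(1+\ell_l)\le1$, we have $\sum_lw_l(1+\ell_l)\le2$. Hence
$$E''(1)=2w_k\ell_k+O(v_k^2)\ge v_k^2(\ell_k-C).$$
Bias-stability forces $E''(1)\le0$. So $v_k\ge e^{-C}$ for every $k$, and there are at most $e^C$ columns.

Suppose no $\gamma$ works. There is then a sequence of counterexamples with $\gamma\to0$, a common number $j\ge5$ of columns, and volume vectors converging to a positive vector $p$. Their rows converge to $p$ uniformly.

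After a bias shift, each $v_k$ and $w_k$ is an average of a fixed smooth function of $b$ and of one or two rows. The gradient and Hessian of $E$ in $b$ therefore converge to those at the blind assignment $p$, even though the graphs vary. Thus $p$ is stationary, and the Hessian of $\Phi$ on the simplex is negative semidefinite at $p$.

In particular, $\varphi''(p_k)+\varphi''(p_l)\le0$ for $k\ne l$. At most one entry is below $x_*$, and Lemma 2 contradicts $j\ge5$. □

*Proof of Lemma 3.* Solutions exist for all positive time because $\int|\dot z|^2$ is bounded. Near $0$ we have $\frac d{dt}|z|\le\alpha|z|+C|z|^2$, which gives the norm bound when $s_0$ is sufficiently negative. For fixed $s\le s_0$, variation of constants then gives
$$z^\delta(t_\delta+s)=e^{\alpha s}\zeta+o(1)+O(e^{2\alpha s}),$$
where $o(1)$ refers to $\delta\to0$.

Two shifted solutions separate at exponential rate at most $\alpha+Ce^{\alpha s}$. Comparing them at an earlier time $s'$ shows that their distance at $s$ is $o(1)+O(e^{\alpha(s+s')})$. Letting $s'\to-\infty$ shows that the family is Cauchy. Continuous dependence extends the convergence beyond $s_0$. Interleaving two families shows that the limit depends only on $\zeta$. □

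## B Proof of Theorem 4(b)

Condition on $\beta$ and relabel so that $p^*=(\frac12,\frac12,0,\dots,0)$. Put $\chi=(1,-1,0,\dots,0)^\top/\sqrt2$ and $p^\circ=\operatorname{softmax}(b^\circ)$. The vector $\omega=\xi^\top\psi$ is a standard Gaussian on $\mathbf 1^\perp$, independent of $\beta$.

The matrix $D=X^\top\Pi X$ fixes $u$ and satisfies $XD=TX$. Since $TP=PT$ and $X$ is injective, $D$ commutes with $B$. So $\psi$ is also an eigenvector of $D$. By (4), every $\Lambda(p)$ preserves $\Psi=\{\psi c^\top:c\perp\mathbf 1\}$ and its orthogonal complement.

**Step 1: the transverse part during the collapse.** Put $m_\delta=\delta e^{\alpha_1t_\delta}$, where $t_\delta=\alpha_0^{-1}\ln(1/\delta)$. Near $W=0$, equation (3) reads
$$\dot\eta=\frac{2\ln K}{K^2}B\eta+O(|W||\eta|).$$
Lemma 3 gives $\int_0^{t_\delta+s}|W|\,dt=O(e^{\alpha_0s})$ for $s\le s_0$. Grönwall's inequality and variation of constants yield
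$$\eta(t_\delta+s)/m_\delta=e^{\alpha_1s}\big(\psi\omega^\top+o(1)+O(e^{\alpha_0s})\big).$$
By (3), on bounded intervals of $s$ the left side solves a linear equation with coefficient $\Lambda(p^\circ(s))+o(1)$. It therefore has locally uniform subsequential limits, each satisfying
$$\dot Y=\Lambda(p^\circ(s))Y,\qquad e^{-\alpha_1s}Y(s)\to\psi\omega^\top\quad(s\to-\infty).\tag{7}$$

Every solution of this linear equation obeys $|Y(s)|\le Ce^{\alpha_1(s-s')}|Y(s')|$ for $s'\le s\le s_0$. Hence (7) has a unique solution $Y_\omega$, and the whole family converges to it.

This construction applies to every $\omega\perp\mathbf 1$. By uniqueness, $\omega\mapsto Y_\omega$ is linear and $Y_\omega$ equals its projection onto $\Psi$. The map is injective, so by dimension it produces every solution lying in $\Psi$.

**Step 2: alignment.** By (4),
$$\langle\eta,\Lambda(p^*)\eta\rangle=\tfrac{\ln2}2(\eta\chi)^\top B(\eta\chi).$$
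The top eigenvalue $\alpha_2=\lambda(\ln2)/2$ is simple, with eigenvector $\psi\chi^\top$. Let $g>0$ be its gap to the next eigenvalue.

Suppose $\dot Y=(\Lambda(p^*)+\mathcal E)Y$ with $\|\mathcal E\|\le\epsilon$. Let $\vartheta\in[0,\pi/2]$ be the angle between $Y$ and the top eigenline. Without $\mathcal E$, $\ln\tan\vartheta$ decreases at rate at least $g$. The perturbation turns $Y$ at speed at most $\epsilon$. Hence
$$\dot\vartheta\le-g\sin\vartheta\cos\vartheta+\epsilon.\tag{8}$$

For the equation in (7), $\epsilon\to0$ as $s\to\infty$. Each nonzero solution therefore has $\vartheta\to0$ or $\vartheta\to\pi/2$. Its exponential growth rate is $\alpha_2$ in the first case and at most $\alpha_2-g$ in the second. The vectors $\omega$ of the second kind, together with $0$, thus form a subspace.

This subspace is proper. Indeed, by (8), the solution equal to $\psi\chi^\top$ at a sufficiently late time is of the first kind, and it lies in $\Psi$. Hence $Y_\omega/|Y_\omega|\to\pm\psi\chi^\top$ almost surely.

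**Step 3: leaving $p^*$.** Choose $s_\delta\to\infty$ slowly and set $t_1=t_\delta+s_\delta$. As $\delta\to0$, at time $t_1$ we have $p\to p^*$ and $0<|\eta|\to0$, and the direction of $\eta$ tends to $\pm\psi\chi^\top$. The largest discarded entry $\kappa_\delta$ at that time also tends to zero.

Let $\rho=\rho_\delta\to0$ so slowly that $|p-p^*|$ and $|\eta|$ are at most $\rho^2$ at $t_1$. While $|\eta|\le\rho$, monotonicity of $E$ and (3) give $\Phi(p)\ge\Phi(p^*)-O(\rho^2)$. By (6) and continuity in time, $|p-p^*|=O(\rho)$.

It follows that $\dot\eta=(\Lambda(p^*)+o(1))\eta$ throughout this period. By (8) the angle remains $o(1)$, so $|\eta|$ grows exponentially and reaches $\rho$ at a finite time $t_2$. By Lemma 4, the discarded entries are then $O(\kappa_\delta)$.

**Step 4: comparison with the two-module flow.** Let $x=W\chi=u\,(b^\top\chi)+\eta\chi$. At $t_2$ we have $b^\top\chi=\ln(p_1/p_2)/\sqrt2=O(\rho)$. So $x(t_2)/\rho$ is bounded and its $\psi$-component tends to $\pm1$.

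When the discarded entries vanish, $\dot x=X^\top\Pi R\chi$ is exactly the two-module flow. Since $R$ is continuous in $S$, the discrepancy tends to zero uniformly with those entries. Logits have bounded speed, so the entries remain $O(\kappa_\delta\rho^{-C})$ for a further time $2\alpha_2^{-1}\ln(1/\rho)$.

Take $\rho\to0$ slowly enough relative to $\kappa_\delta$. By Grönwall's inequality, $x$ then stays within $o(1)$ of the two-module solution started at $x(t_2)$ throughout this interval. The two-module Hessian at $0$ has the simple top eigenvalue $\alpha_2$ with eigenvector $\psi$, since its blind eigenvalue $(2\ln2-3)/4$ is negative. Lemma 3 finishes the proof, with $t'_\delta=t_2+\alpha_2^{-1}\ln(1/\rho)$. □

## C Proof of Theorem 5

**The initial direction.** At a blind point, $q=1-|p|^2$ and $\partial L_{\rm bil}/\partial S_{ik}=\pi_i(1+\mu_q(p_k))$, where
$$\mu_q(x)=(1-2x)\ln\frac q{(1-x)^2}+2x\ln x+2(1-x)\ln(2-x).$$
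The blind subspace is therefore invariant, and (2) and (5) hold with $-\mu_q$ in place of $\varphi'$. Differentiating at fixed $q$ gives
$$\tfrac12\mu_q'(x)=\ln\frac{x(1-x)^2}{q(2-x)}+2-\frac1{(1-x)(2-x)}.\tag{9}$$

At the uniform assignment, $q$ has zero first variation and
$$\frac{\partial L_{\rm bil}}{\partial q_k}=\ln\frac{q(q_k+v_k)}{q_k^2}=\ln\Big(2K+1+\frac1{K-1}\Big)=:c.$$
The transverse Hessian of $-L_{\rm bil}$ is $(2c/K^2)B$. Its blind eigenvalue is
$$-\frac{\mu_q'(1/K)}{K^2}=\frac1{K^2}\Big(2c-3+\frac2{K-1}-\frac1{2K-1}\Big)>\frac{2c-3}{K^2}>\frac{2c\lambda}{K^2},$$
where the last step uses the hypothesis. By Lemma 3, the shifted run converges to a blind trajectory whose logits are almost surely distinct.

**The blind trajectory converges to a vertex.** We determine the vectors, other than vertices, on whose support $\mu_q$ is constant.

First suppose $q\ge0.45$. The quantity $x(1-x)^2/(2-x)$ is at most $8/81$ for $x\le\frac12$ and at most $1/12$ for $x\ge\frac12$. Both bounds are below $1/10$, so (9) is at most $\frac32-\ln4.5<0$. Thus $\mu_q$ is strictly decreasing, and the vector is uniform on its support.

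Next suppose $0<q<0.45$. Write the largest entry as $1-h$. Then $q\ge h$ and $q\ge2h(1-h)$, which give $h<0.35$. Using $h^2/q\le q/(4(1-h)^2)$,
$$\mu_q(1-h)\le(1-2h)\ln(q/4)+2h\ln(1-h^2)\le(1-2h)\ln(q/4).$$
Any other positive entry $x$ is at most $h$, so
$$\begin{aligned}\mu_q(x)-\mu_q(1-h)&\ge2(h-x)\ln q+2x\ln x+2(1-x)\ln(2-x)+(1-2h)\ln4\\&\ge2h\ln h+2x\ln(x/h)+1.3\ln1.65+0.3\ln4\\&\ge-2.7/e+1.06>0.\end{aligned}$$
The last line uses $t\ln t\ge-1/e$ twice. This case therefore contains no such vector.

Away from the vertices, the blind vector field is continuous in $p$. Since the loss is monotone and bounded, every limit point is a vertex or is uniform on its support. There are finitely many such points and the limit set is connected, so the trajectory converges.

If the limit were uniform on at least two modules, then eventually $q>0.45$. By (5), the positive difference $y_l-y_k$ of two surviving modules would eventually increase, and their probabilities could not have the same positive limit. The limit is therefore a vertex.

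**One module is a strict local minimum on every graph.** Consider any $S$ near the assignment of all nodes to module $1$, and put $h=\sum_{k\ge2}v_k>0$. For $k\ge2$ we have $w_k=O(v_k^2)$, so $q_k=v_k(1+O(h))$. Also $q_1=h+O(h^2)$, $q=2h+O(h^2)$ and $q_1+v_1=1+O(h^2)$. Substituting,
$$L_{\rm bil}-H_1=2h\ln(2h)-2h\ln h+2\sum_{k\ge2}v_k\ln2+O\big(h^2\ln\tfrac1h\big)=(4\ln2+o(1))\,h.$$
The one-module assignment is thus a strict local minimum on the whole polytope. The run comes arbitrarily close to it as $\delta\to0$. Since the loss never increases, the run then remains in any prescribed neighbourhood forever. □
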